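\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Optimality of quantum pyramids and the weak-signal capacity of joint
measurements on $n\geq 31$ letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best measurement for an ensemble of equiprobable equiangular states (a
quantum pyramid) has recently been determined. We prove that for weak signals the
pyramid is also the best ensemble. Let $n\geq 31$. For coherent states of $n$
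modes with at most $\varepsilon$ mean photons per signal, the Shannon information
maximized over all signal sets, prior distributions and quantum measurements is
asymptotic to $\varepsilon\frac{n+1}{n-1}\ln n$ as $\varepsilon\rightarrow 0$.
Consequently, for two pure states with overlap tending to one, the limiting ratio
of the $n$-shot capacity per letter to the one-shot capacity is at most
$\frac{n+1}{2(n-1)}\ln n$, with equality if and only if a Hadamard matrix of order
$n+1$ exists. In that case we find the $n$-shot capacity up to an exponentially
small remainder. The proofs rest on a tight entropy inequality which holds for
every probability distribution on the unit ball of $\C^{n}$, $n\geq 31$.
\end{abstract}

\section{Introduction}

Let $C_{n}$ be the largest Shannon information which one measurement can extract
from $n$ letters of a quantum alphabet, the maximum being taken over the
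measurements and over the distributions of the words. This sequence can be
strictly superadditive \cite{hol79}, and $C_{n}/n$ tends to the classical capacity
$C$ of the channel \cite{haus}. The effect is strongest for weak signals: for two
pure states with overlap $\kappa\rightarrow 1$ one has
$C/C_{1}\rightarrow\infty$. How much of this gain is available at a given $n$?

Even for two states, closed formulas are known for $C_{1}$ and $C$, while the
results for $1<n<\infty$ are mainly lower bounds. These include the three-letter
code of \cite{sas}, the numerical gain $1.028$ for $n=2$, $\kappa\rightarrow 1$
\cite{buck}, Hadamard codes with an interferometric receiver \cite{guha}, and
random coding estimates \cite{cgz}. The paper \cite{kunz} gives a weak-signal
expansion and upper bounds for measurements which do not vary with the signal
strength. As far as we know, the leading term of $C_{n}$ as $\kappa\rightarrow 1$
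has not been found for any finite $n>1$.

Our starting point is the work of Holevo and Utkin \cite{hu}. They used the
duality of \cite{ljm} to turn the conjecture of Englert and \v{R}eh\'{a}\v{c}ek
\cite{eng}, on the optimal measurement for a \textit{quantum pyramid}, into
entropy inequalities. The acute case is treated in \cite{hu}, and the flat and
obtuse cases were completed in \cite{zhang}, \cite{arul}. In those papers the
ensemble is fixed. To compute a capacity one must also optimize the states, their
number and their probabilities, so that symmetry can no longer be assumed. We
show that for weak signals and $n\geq 31$ the solution of this larger problem is
the pyramid itself. The answer is expressed through the function
\begin{equation*}
g(n)=\frac{n+1}{n-1}\ln n .
\end{equation*}

In section \ref{sec:crit} the weak-signal problem is reduced to an entropy
inequality for affine functions, and section \ref{sec:two} recalls the case of two
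signals. In section \ref{sec:multi} we state the main inequality (theorem
\ref{th1}) and derive its consequences, all for $n\geq 31$:
\begin{itemize}
\item a strongly acute pyramid in $\C^{n+1}$ has larger accessible information
than any other pure-state ensemble making the same angle with its axis (theorem
\ref{th2});
\item $n$-mode coherent states with peak energy tending to zero deliver at most
$g(n)$ nats per photon of that energy, and only signal sets containing a regular
simplex reach this value (theorem \ref{th3});
\item for two pure states $\lim_{\kappa\rightarrow 1}C_{n}/(nC_{1})\leq g(n)/2$,
with equality exactly when there is a Hadamard matrix of order $n+1$, and then
$C_{n}$ is determined to all orders in $1-\kappa$ (corollary \ref{cor1}).
\end{itemize}
For $5\leq n\leq 30$ we obtain only a slightly larger upper bound (remark
\ref{small}). The longer proofs are collected in section \ref{sec:proofs}.

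The results resemble the weak simplex conjecture of classical communication
theory (see \cite{mul}), which concerns the error probability for a prescribed
number of equiprobable signals. Here the number of signals and their
probabilities are free. Two of our tools are well known: the two-point
log-Sobolev inequality \cite{dsc}, and the comparison of distributions with equal
moments by Hermite interpolation \cite{karlin}, which was applied to entropies of
measurements in \cite{slom}. The main difficulty comes from distributions with
nonzero mean, for which we construct a dual operator from a fourth-moment
inequality.

\section{Weak signals: reduction to an entropy inequality}

\label{sec:crit}

Information is measured in nats. For a probability distribution $P$ with
expectation $\E$ and a bounded function $G\geq 0$ put
\begin{equation*}
\Ent G=\Ent_{P}G=\E (G\ln G)-\E G\ln \E G .
\end{equation*}
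This functional is nonnegative and homogeneous of degree one. With
$\varphi(s,t)=s\ln (s/t)-s+t\geq 0$ one has, for $t>0$,
\begin{equation}
\E\,\varphi(G,t)=\Ent G+\varphi(\E G,t).  \label{ident}
\end{equation}

Let $\mathcal{E}=\{P(x),\psi_{x}\}$ be a finite ensemble of pure states spanning a
space of dimension $d$. Its \textit{accessible information} $A(\mathcal{E})$ is the
supremum over all observables of the mutual information $I$ between $x$ and the
outcome. It is attained on an observable with at most $d^{2}$ rank-one components
$|m_{k}\rangle\langle m_{k}|$ in this space \cite{dav}, for which
\begin{equation}
I=\sum_{k}\Ent|\langle m_{k}|\psi_{x}\rangle|^{2}.  \label{info}
\end{equation}
In a larger space we complete such an observable by an orthonormal basis of the
orthogonal complement.

Let $\B$ be the closed unit ball of $\C^{n}$. To $x\in\B$ we assign the coherent
state of $n$ modes
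\begin{equation}
\Psi_{x}=e^{-\varepsilon|x|^{2}/2}\bigoplus_{j\geq 0}
\sqrt{\varepsilon^{j}/j!}\;x^{\otimes j},  \label{coh}
\end{equation}
whose mean photon number is $\varepsilon|x|^{2}\leq\varepsilon$. For a nonempty
closed set $\X\subset\B$ denote by $C(\X,\varepsilon)$ the supremum of the
accessible information over all finite ensembles of the states $\Psi_{x}$,
$x\in\X$.

For small $\varepsilon$ the amplitudes in (\ref{info}) are nearly affine in $x$.
Up to a complex factor, a nonconstant affine function is $a+\langle w|x\rangle$
with $a\geq 0$, $|w|=1$. We allow also $a=\infty$, and introduce the compact space
\begin{equation*}
\Omega=\{(a,w):\ a\in[0,\infty],\ w\in\C^{n},\ |w|=1\}.
\end{equation*}
By the Taylor expansion of $\varphi$ near the diagonal,
\begin{equation}
\varphi\bigl(|a+z(x)|^{2},\E|a+z|^{2}\bigr)\longrightarrow
2\bigl(\re (z(x)-\E z)\bigr)^{2},\qquad a\rightarrow+\infty,  \label{infty}
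\end{equation}
uniformly in $P$, in $x$ and in the functions $z$ with $|z|\leq 2$. Hence
$\Ent_{P}|a+\langle w|x\rangle|^{2}$, given the value
$2\Var\re\langle w|x\rangle$ at $a=\infty$, is jointly continuous in
$(a,w)\in\Omega$ and in the distribution $P$ on $\B$ (with the weak topology).

Call a Borel measure $\pi$ on $\Omega$ a \textit{frame} if
$\int|w\rangle\langle w|\,d\pi=\mathbf{1}$, and put
\begin{equation*}
J(P,\pi)=\int\Ent_{P}|a+\langle w|x\rangle|^{2}\,d\pi(a,w).
\end{equation*}
Frames have total mass $n$ and form a weakly compact set, and $J$ is jointly
continuous. A family of functions $a_{k}+\langle w_{k}|x\rangle$ with
$a_{k}\in\C$ and $\sum_{k}|w_{k}\rangle\langle w_{k}|=\mathbf{1}$ defines a frame:
for $w_{k}\neq 0$ put the mass $|w_{k}|^{2}$ at the normalized function. By
homogeneity,
\begin{equation}
\sum_{k}\Ent_{P}|a_{k}+\langle w_{k}|x\rangle|^{2}=J(P,\pi).  \label{frame}
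\end{equation}

Below $\|h\|$ is the supremum norm, and $\Var f=\E|f-\E f|^{2}$.

\begin{Lem}
\label{cont} For bounded complex functions $f,h$,
\begin{equation*}
\bigl|\Ent|f+h|^{2}-\Ent|f|^{2}\bigr|\leq 8\|h\|\bigl(\sqrt{\Var f}+\|h\|\bigr).
\end{equation*}
\end{Lem}

\begin{proof}
Let $f_{t}=f+th$, $0\leq t\leq 1$, and $q=\E|f_{t}|^{2}$. Unless $f=h=0$ almost
surely, $q$ vanishes for at most one $t$. For the other $t$ put
$u=|f_{t}|/\sqrt{q}$. Then
\begin{equation*}
\Bigl|\frac{d}{dt}\Ent|f_{t}|^{2}\Bigr|
=\bigl|\E\,2\re(\bar{f}_{t}h)\ln u^{2}\bigr|\leq 4\|h\|\sqrt{q}\;\E\,u|\ln u| .
\end{equation*}
We have $u|\ln u|\leq|u-1|\max(1,u)$. Since $\E u^{2}=1$, also
$\E(u-1)^{2}=2(1-\E u)\leq 2\Var u$ and $\E\max(1,u)^{2}\leq 2$. Thus the
derivative is bounded by $8\|h\|\sqrt{\Var|f_{t}|}$, and
$\sqrt{\Var|f_{t}|}\leq\sqrt{\Var f}+\|h\|$.
\end{proof}

\begin{prop}
\label{prop1} The limit
$\Gamma(\X)=\lim_{\varepsilon\rightarrow 0}C(\X,\varepsilon)/\varepsilon$ exists. It
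equals the maximum of $J(P,\pi)$ over the distributions $P$ on $\X$ and the frames
$\pi$.
\end{prop}

\begin{proof}
Consider a rank-one observable, which may depend on $\varepsilon$. Let
$m_{k}^{(j)}$ be the $j$-photon component of $m_{k}$, and $w_{k}=m_{k}^{(1)}$. Then
$\sum_{k}|w_{k}\rangle\langle w_{k}|=\mathbf{1}$ and
$\sum_{k}|m_{k}^{(j)}|^{2}\leq n^{j}$. By (\ref{coh}),
\begin{equation}
\langle m_{k}|\Psi_{x}\rangle=a_{k}+\sqrt{\varepsilon}\langle w_{k}|x\rangle
+h_{k}(x),  \label{split}
\end{equation}
where $\bar{a}_{k}=m_{k}^{(0)}$ and
\begin{equation*}
\|h_{k}\|\leq\tfrac{1}{2}\varepsilon|a_{k}|+\tfrac{1}{2}\varepsilon^{3/2}|w_{k}|
+\sum_{j\geq 2}\sqrt{\varepsilon^{j}/j!}\,|m_{k}^{(j)}| .
\end{equation*}
Minkowski's inequality gives
\begin{equation}
\sum_{k}\|h_{k}\|^{2}=O(\varepsilon^{2}).  \label{hk}
\end{equation}
Since $\sum_{k}\Var\langle w_{k}|x\rangle\leq 1$, lemma \ref{cont}, the
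Cauchy--Schwarz inequality and (\ref{frame}) yield a frame $\pi$ such that
\begin{equation}
I=\varepsilon J(P,\pi)+O(\varepsilon^{3/2}).  \label{expan}
\end{equation}
The constants in (\ref{hk}), (\ref{expan}) depend only on $n$. This proves the
upper bound.

For the lower bound let $P$ and $\pi$ have finite supports, with $\pi$ giving the
masses $\pi_{k}$ to the points $(a_{k},w_{k})$, $a_{k}<\infty$. By continuity and
Carath\'{e}odory's theorem, such pairs approach the maximum of $J$. The map
$x\mapsto(\sqrt{\pi_{k}}\langle w_{k}|x\rangle)_{k}$ is isometric, so an
interferometer followed by displacements turns $\Psi_{x}$ into the coherent state
with amplitudes $\sqrt{\varepsilon\pi_{k}}\,(a_{k}+\langle w_{k}|x\rangle)$. Place
a photodetector at each output. The probability that the $k$-th detector alone
fires is $\varepsilon\pi_{k}|a_{k}+\langle w_{k}|x\rangle|^{2}+O(\varepsilon^{2})$.
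These outcomes contribute $\varepsilon J(P,\pi)+o(\varepsilon)$ to $I$, and the
other contributions are nonnegative.
\end{proof}

We will bound $J$ by the following form of the criterion of \cite{ljm}, \cite{hu}.
If a Hermitian operator $\Lambda$ on $\C^{n}$ satisfies the \textit{entropy
inequality}
\begin{equation}
\Ent_{P}|a+\langle w|x\rangle|^{2}\leq\langle w|\Lambda|w\rangle,\qquad
a\in\C,\ w\in\C^{n},  \label{ent}
\end{equation}
then by continuity the inequality holds on all of $\Omega$, and integration gives
$J(P,\pi)\leq\Tr\Lambda$ for every frame. If $J(P,\pi)=\Tr\Lambda$, then
(\ref{ent}) is an equality $\pi$-almost everywhere.

\section{Example: two signals}

\label{sec:two}

For two signals the problem is solved by the two-point log-Sobolev inequality
\cite[Appendix]{dsc}. Its extremal function corresponds to the optimal
displacement for binary photodetection \cite[Lemma 1]{cgz2}. We include a proof
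because the case of equality will be needed.

\begin{Lem}
\label{two} Let $R>1$, and let $F$ take the values $F_{+}>F_{-}\geq 0$ with
probabilities $1/(R+1)$ and $R/(R+1)$. Then $\Ent F^{2}\leq g(R)\Var F$, with
equality if and only if $F_{+}=RF_{-}$.
\end{Lem}

\begin{proof}
Put $k=R\ln R/(R-1)$. For $F_{-}=0$ the claim is $k>\ln(R+1)$, which follows from
$\ln R/(R-1)\geq 1/R>\ln(1+1/R)$. Otherwise let $F_{-}=1$, $F_{+}=z$. The
difference of the two sides, multiplied by $R+1$, is
\begin{equation*}
U(z)=k(z-1)^{2}-z^{2}\ln z^{2}+(z^{2}+R)\ln\frac{z^{2}+R}{R+1}.
\end{equation*}
With $y=1/z$ we have
\begin{equation*}
\frac{U'(z)}{2z}=k(1-y)+\ln\frac{1+Ry^{2}}{R+1}.
\end{equation*}
The derivative of the right side in $y$ is $-k+2Ry/(1+Ry^{2})$. Hence $U'$ has at
most three positive zeros, counted with multiplicity. Both $U$ and $U'$ vanish at
$1$ and at $R$, and Rolle's theorem gives a third zero of $U'$ between them. As
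$U'<0$ near $0$, the successive signs of $U'$ are $-,+,-,+$. Thus $U(z)>0$ for
$z\neq 1,R$.
\end{proof}

\section{Multidimensional case}

\label{sec:multi}

\subsection{The entropy inequality: formulation and discussion}

By a \textit{simplex} we mean unit vectors $x_{0},\dots,x_{n}\in\C^{n}$ with
$\langle x_{i}|x_{j}\rangle=-1/n$ for $i\neq j$. They satisfy
\begin{equation}
\sum_{j}x_{j}=0,\qquad\frac{n}{n+1}\sum_{j}|x_{j}\rangle\langle x_{j}|=\mathbf{1}.
\label{simp}
\end{equation}
Put $a_{\ast}=2/(n-1)$. A \textit{simplex pair} $(P_{\ast},\pi_{\ast})$ consists of
the uniform distribution on a simplex and the frame with the mass $n/(n+1)$ at
each point $(a_{\ast},x_{j})$. Under $P_{\ast}$ the function
$a_{\ast}+\langle x_{j}|x\rangle$ has variance $1/n$ and takes two positive values
with ratio $n$. Therefore, by lemma \ref{two}, $J(P_{\ast},\pi_{\ast})=g(n)$ for
every $n\geq 2$.

\begin{Th}
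\label{th1} Let $n\geq 31$. For every probability distribution $P$ on $\B$ the
inequality (\ref{ent}) holds with some operator $\Lambda$ such that
$\Tr\Lambda\leq g(n)$. Hence
\begin{equation*}
J(P,\pi)\leq\frac{n+1}{n-1}\ln n
\end{equation*}
for every frame $\pi$. Equality holds if and only if $(P,\pi)$ is a simplex pair.

For $P=P_{\ast}$ one can take $\Lambda=n^{-1}g(n)\mathbf{1}$. In this case, for
$a\geq 0$ and $|w|=1$, the inequality (\ref{ent}) is strict unless $a=a_{\ast}$
and $w$ is a vertex of the simplex.
\end{Th}

The proof is given in subsections \ref{sec:mom}, \ref{sec:main}. On a simplex
every function is affine, so for $P=P_{\ast}$ the inequality (\ref{ent}) reads
$\Ent|f|^{2}\leq g(n)\Var f$ for all $f$. This is the inequality of \cite{hu} for
strongly acute pyramids, that is, the log-Sobolev inequality on the complete graph
\cite{dsc}. Theorem \ref{th1} says that the same trace suffices for any
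distribution on the ball, however many points it has.

\subsection{Optimality of quantum pyramids}

Fix a unit vector $e_{0}\in\C^{n+1}$ and $0<r_{0}<1$. After a choice of phase, the
unit vectors with $|\langle e_{0}|\psi\rangle|^{2}=r_{0}$ are
\begin{equation}
\psi_{x}=\sqrt{r_{0}}\,e_{0}+\sqrt{1-r_{0}}\,x,\qquad
x\in e_{0}^{\perp}=\C^{n},\quad|x|=1.  \label{cone}
\end{equation}
If $x$ is uniformly distributed on a simplex, this is the quantum pyramid with
$n+1$ edges and with axis $e_{0}$. The inner product $\xi$ of two edges is given by
\begin{equation}
1-r_{0}=\frac{n}{n+1}(1-\xi).  \label{xi}
\end{equation}
The strongly acute range of \cite{eng}, \cite{hu}, together with its endpoint, is
$r_{0}\geq 4n/(n+1)^{2}$.

\begin{Th}
\label{th2} Let $n\geq 31$. Every finite ensemble $\mathcal{E}$ of the states
(\ref{cone}), with arbitrary probabilities, satisfies
\begin{equation*}
A(\mathcal{E})\leq(1-r_{0})\frac{n+1}{n-1}\ln n .
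\end{equation*}
If $r_{0}\geq 4n/(n+1)^{2}$, equality holds if and only if $\mathcal{E}$ is a
quantum pyramid with $n+1$ edges and with axis $e_{0}$.
\end{Th}

\begin{proof}
The amplitudes $\langle m_{k}|\psi_{x}\rangle$ are affine in $x$. By (\ref{info})
and (\ref{frame}), an optimal observable gives
$A(\mathcal{E})=(1-r_{0})J(P,\pi)$ for some frame $\pi$. Theorem \ref{th1} yields
the bound and shows that only a pyramid can attain it. For the pyramid we use the
observable of \cite{eng}, formed by the vectors
\begin{equation*}
\sqrt{1-t^{2}}\,e_{0},\qquad\frac{te_{0}+\sqrt{n}\,x_{j}}{\sqrt{n+1}}\quad
(j=0,\dots,n),\qquad t=a_{\ast}\sqrt{\frac{n(1-r_{0})}{r_{0}}}.
\end{equation*}
The condition $t\leq 1$ is equivalent to $r_{0}\geq 4n/(n+1)^{2}$. By (\ref{simp})
these vectors resolve the identity, and the corresponding frame is $\pi_{\ast}$.
\end{proof}

\subsection{The case of coherent states}

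\begin{Th}
\label{th3} Let $n\geq 31$, and let $\X\subset\B$ be nonempty and closed.

\begin{description}
\item[(i)] $\Gamma(\X)\leq g(n)$, with equality if and only if $\X$ contains a
simplex. In particular, $\Gamma(\B)=g(n)$.

\item[(ii)] If $\X$ is finite and contains a simplex, then there is $c=c(\X)>0$
such that, as $\varepsilon\rightarrow 0$,
\begin{equation}
C(\X,\varepsilon)=\frac{n\ln n}{n-1}\Bigl(1-e^{-(n+1)\varepsilon/n}\Bigr)
+O\bigl(e^{-c/\varepsilon}\bigr).  \label{exact}
\end{equation}
\end{description}
\end{Th}

Part (i) follows from proposition \ref{prop1} and theorem \ref{th1}. Part (ii) is
proved in subsection \ref{sec:rem}, where we also show that the remainder cannot
be omitted.

\subsection{The case of the binary channel}

Consider an alphabet of two pure states with overlap $0<\kappa<1$. Two words of
length $n$ at Hamming distance $d$ have the inner product $\kappa^{d}$. The states
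(\ref{coh}) with
\begin{equation*}
\X_{n}=\{\pm n^{-1/2}\}^{n},\qquad\varepsilon=\frac{n}{2}\ln\frac{1}{\kappa}
\end{equation*}
have the same Gram matrix, so that $C_{n}=C(\X_{n},\varepsilon)$. It is known
\cite[eq. (6)]{buck} that
$C_{1}=\ln 2-h_{2}\bigl(\frac{1}{2}(1-\sqrt{1-\kappa^{2}})\bigr)$, where $h_{2}$ is
the binary entropy. Thus $C_{1}\sim 1-\kappa$, and the weak-signal gain due to
joint measurement is
\begin{equation*}
\gamma_{n}\equiv\lim_{\kappa\rightarrow 1}\frac{C_{n}}{nC_{1}}
=\frac{1}{2}\Gamma(\X_{n}).
\end{equation*}

\begin{Cor}
\label{cor1} For $n\geq 31$,
\begin{equation}
\gamma_{n}\leq\frac{n+1}{2(n-1)}\ln n,  \label{gain}
\end{equation}
with equality if and only if a Hadamard matrix of order $n+1$ exists. In that
case, for some $c=c(n)>0$,
\begin{equation*}
C_{n}=\frac{n\ln n}{n-1}\bigl(1-\kappa^{(n+1)/2}\bigr)
+O\bigl(e^{-c/(1-\kappa)}\bigr),\qquad\kappa\rightarrow 1 .
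\end{equation*}
Moreover, $\gamma_{n}=\frac{1}{2}\ln n+o(1)$ as $n\rightarrow\infty$ through all
integers.
\end{Cor}

\begin{proof}
A simplex in $\X_{n}$ is given by $n+1$ sign vectors with pairwise inner products
$-1$. Adding a coordinate equal to $1$ makes them the rows of a Hadamard matrix.
Every Hadamard matrix has this form after a change of signs of its rows. So the
first two claims follow from theorem \ref{th3}.

By the prime number theorem for progressions with the classical error term, there
is a prime $q\leq n$, $q\equiv 3\pmod 4$, with $n-q=o(n/\ln n)$. A Hadamard matrix
of order $q+1$ exists \cite{paley}. Since $C_{n}\geq C_{q}$, we get
$\gamma_{n}\geq q\,g(q)/(2n)=\frac{1}{2}\ln n+o(1)$. The opposite estimate is
(\ref{gain}).
\end{proof}

The corollary applies with equality to $n=31,63,127,\dots$. Since Hadamard
matrices of orders $4,8,\dots,28$ exist, the Hadamard conjecture is equivalent to
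equality in (\ref{gain}) for all $n\geq 31$, $n\equiv 3\pmod 4$.

The frame $\pi_{\ast}$ is realized by the $(n+1)$-port Hadamard interferometer of
\cite{guha} followed by photodetectors, with the spare port fed by a coherent pulse
whose amplitude is $2n/(n-1)$ times that of a letter. Thus, when equality holds in
corollary \ref{cor1}, no quantum measurement on $n$ letters improves on this
linear optical receiver in the leading order.

\begin{Rem}
\label{small} We have not proved theorem \ref{th1} for $2\leq n\leq 30$. However,
(\ref{tr1}) below shows for all $n\geq 5$ that $J(P,\pi)\leq g(n)$ if $P$ has zero
mean, and that always
\begin{equation*}
\Gamma(\X)\leq g(n)+\frac{n\,g'(n)^{2}}{g(n)-(n+1)g'(n)} .
\end{equation*}
The lower bound given by a simplex holds for all $n\geq 2$. In particular,
\begin{equation*}
\gamma_{3}\geq\ln 3,\qquad 1.297\leq\gamma_{7}\leq 1.310,\qquad
1.547\leq\gamma_{15}\leq 1.556 .
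\end{equation*}
\end{Rem}

\section{Proofs}

\label{sec:proofs}

\subsection{Two moment inequalities for the entropy}

\label{sec:mom}

Introduce the constants
\begin{align*}
\lambda_{1}&=g'(n)=\frac{n^{2}-1-2n\ln n}{n(n-1)^{2}}, &
\lambda_{0}&=g(n)-n\lambda_{1},\\
\nu_{1}&=\frac{2n(n+1)}{n+2}\,\lambda_{1}, &
\nu_{0}&=g(n)-\nu_{1}.
\end{align*}

\begin{Lem}
\label{const} For $n\geq 5$ one has $0<\lambda_{1}\leq 1/(n+1)$,
$\lambda_{0}-\lambda_{1}\geq g(n)-1>0$ and $\lambda_{0}+\lambda_{1}>2$. For
$n\geq 31$ one has $g(n)>3.66$, $\nu_{0}\geq\frac{5}{4}\nu_{1}$ and $\nu_{0}>2$.
\end{Lem}

\begin{proof}
Since $R-1/R>2\ln R$ for $R>1$, we have $g'>0$ there. The bound
$(n+1)\lambda_{1}\leq 1$ reads $3n^{2}-2n-1\leq 2n(n+1)\ln n$, which holds because
$\ln n>3/2$. It implies $\lambda_{0}-\lambda_{1}\geq g(n)-1>0$. The inequality
$\lambda_{0}+\lambda_{1}>2$ is equivalent to
\begin{equation*}
\ln n-\frac{(3n+1)(n-1)}{n(n+3)}>0 .
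\end{equation*}
The left side equals $\ln 5-1.6>0$ at $n=5$, and its derivative is
$(n-1)^{2}(n-3)/(n^{2}(n+3)^{2})>0$.

Next, $\nu_{1}=2[(n+1)^{2}-2ng(n)]/((n+2)(n-1))$. Therefore the inequality
$g(n)\geq\frac{9}{4}\nu_{1}$ is equivalent to
\begin{equation*}
\ln n\geq\frac{9}{2}\cdot\frac{n^{2}-1}{n^{2}+10n-2}.
\end{equation*}
For $n\geq 31$ the right side is at most $4.5n/(n+9.8)$. At $n=31$ the latter
function is less than $3.42<\ln 31$, and for $n\geq 31$ its derivative
$44.1/(n+9.8)^{2}$ is less than $1/n$. Hence $\nu_{0}\geq\frac{5}{4}\nu_{1}$.
Finally, $g(n)\geq g(31)>3.66$ and $\nu_{0}\geq\frac{5}{9}g(n)>2$.
\end{proof}

\begin{Lem}
\label{tang} Let $R>1$ and $D=\nu_{1}\sqrt{n+1}/n$. Then
\begin{align}
g(R)&\leq\lambda_{0}+\lambda_{1}R && (n\geq 5),  \label{t1}\\
g(R)&\leq\nu_{0}+DR/\sqrt{R+1} && (n\geq 31),  \label{t2}
\end{align}
in both cases with equality only for $R=n$.
\end{Lem}

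\begin{proof}
Let $L(R)$ be either right side and $U(R)=L(R)\frac{R-1}{R+1}-\ln R$. The constants
are chosen so that $L$ is tangent to $g$ at $n$. Hence $U(1)=U(n)=U'(n)=0$, and
$U'$ has a zero in $(1,n)$. It suffices to show that $U'(1)>0$ and that $U'$ has
at most two zeros in $(1,\infty)$, counted with multiplicity. Indeed, the signs of
$U'$ on $(1,\infty)$ are then $+,-,+$.

In the first case
\begin{equation*}
R(R+1)^{2}U'=\lambda_{1}R(R+1)^{2}+2(\lambda_{0}-\lambda_{1})R-(R+1)^{2}.
\end{equation*}
This cubic equals $-1$ at $R=0$ and $2(\lambda_{0}+\lambda_{1}-2)>0$ at $R=1$, so
one of its roots lies in $(0,1)$.

In the second case put $t=\sqrt{R+1}$. Then
$U=(\nu_{0}+D(t-1/t))(1-2/t^{2})-\ln(t^{2}-1)$, and
\begin{equation*}
t^{4}(t^{2}-1)\frac{dU}{dt}
=Dt^{6}-2t^{5}+2Dt^{4}+4\nu_{0}t^{3}-9Dt^{2}-4\nu_{0}t+6D .
\end{equation*}
By Descartes' rule this polynomial has at most four positive roots. Its values at
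$t=0,1,\sqrt{2}$ are $6D>0$, $-2$ and $4D+4\sqrt{2}(\nu_{0}-2)>0$. Thus two roots
lie in $(0,\sqrt{2})$, and at most two correspond to $R>1$.
\end{proof}

\begin{Lem}
\label{mom} Let $F\geq 0$ be a bounded random variable, $Y=F-\E F$ and
$Y_{+}=\max(Y,0)$.

\begin{description}
\item[(a)] If $n\geq 5$, $M>0$, $Y\leq M$ and $\E Y^{2}\leq M^{2}$, then
\begin{equation*}
\Ent F^{2}\leq\lambda_{0}\,\E Y^{2}+\lambda_{1}M^{2}.
\end{equation*}
Equality implies that $Y$ takes the values $M$ and $-M/n$ with probabilities
$1/(n+1)$ and $n/(n+1)$, and that the two values of $F$ have ratio $n$.

\item[(b)] If $n\geq 31$, then
\begin{equation*}
\Ent F^{2}\leq\nu_{0}\,\E Y^{2}+\frac{\nu_{1}}{n}\sqrt{(n+1)\,\E Y_{+}^{4}} .
\end{equation*}
\end{description}
\end{Lem}

\begin{proof}
We may assume that $s=\E Y^{2}>0$. Put $\bar{F}=\E F$. The function
$t^{2}\ln t^{2}$ has negative fourth derivative for $t>0$.

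Suppose first that $\E Y^{3}\leq 0$. Taylor's formula gives
\begin{equation*}
\varphi(F^{2},\bar{F}^{2})\leq 2Y^{2}+\frac{2Y^{3}}{3\bar{F}},
\end{equation*}
so $\Ent F^{2}\leq 2s$ by (\ref{ident}). By lemma \ref{const} both claims follow,
with strict inequality.

Now let $\E Y^{3}>0$. Define $b>c>0$ by $bc=s$, $b-c=\E Y^{3}/s$, and put
$R=b/c>1$. Let $\tilde{Y}$ take the values $b$ and $-c$ with probabilities
$1/(R+1)$ and $R/(R+1)$. The variables $Y$ and $\tilde{Y}$ have the same first three
moments. In particular,
\begin{equation*}
b=\frac{\E\,Y(Y+c)^{2}}{\E(Y+c)^{2}},\qquad
-c=\frac{\E\,Y(Y-b)^{2}}{\E(Y-b)^{2}} .
\end{equation*}
Hence $b\leq\sup Y$ and $\bar{F}-c\geq 0$. The last inequality is strict unless $Y$
has the law of $\tilde{Y}$.

A function with convex second derivative lies above the cubic polynomial tangent
to it at two given points. So its mean at $Y$ is at least its mean at $\tilde{Y}$.
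We apply this to $Y_{+}^{4}$ and to $-(\bar{F}+Y)^{2}\ln(\bar{F}+Y)^{2}$. Using
$b^{2}=Rs$ and lemma \ref{two}, we get
\begin{equation*}
\E Y_{+}^{4}\geq\frac{s^{2}R^{2}}{R+1},\qquad
\Ent F^{2}\leq\Ent(\bar{F}+\tilde{Y})^{2}\leq s\,g(R).
\end{equation*}
The comparison of the two entropies is strict unless $Y$ has the law of
$\tilde{Y}$, because the fourth derivative does not vanish. Now (\ref{t2}) gives
(b), while (\ref{t1}) gives $s\,g(R)\leq\lambda_{0}s+\lambda_{1}b^{2}$ and hence (a).
Equality in (a) requires that $Y$ have the law of $\tilde{Y}$, that $R=n$ and $b=M$,
and that equality hold in lemma \ref{two}.
\end{proof}

\subsection{The case of theorem \protect\ref{th1}}

\label{sec:main}

Put $\mu=\E x$, $y=x-\mu$ and $S=\E|y\rangle\langle y|$, so that
$\Tr S\leq 1-|\mu|^{2}$. By homogeneity it is enough to prove (\ref{ent}) for
$|w|=1$. For $f=a+\langle w|x\rangle$ denote
\begin{equation*}
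F=|f|,\qquad Y=F-\E F,\qquad Z=f-\E f=\langle w|y\rangle .
\end{equation*}
Since $\E F\geq|\E f|$, we have
\begin{equation}
Y\leq|Z|,\qquad\E|Z|^{2}-\E Y^{2}=(\E F)^{2}-|\E f|^{2}\equiv\Delta\geq 0 .
\label{YZ}
\end{equation}

\medskip\noindent\textit{Case 1. The mean is zero, or $|\mu|\geq 1/7$.}
We have $|Z|\leq M=1+|\langle w|\mu\rangle|$. Lemma \ref{mom}(a) and (\ref{YZ})
give
\begin{equation}
\Ent|f|^{2}\leq\lambda_{0}\langle w|S|w\rangle
+\lambda_{1}(1+|\langle w|\mu\rangle|)^{2}.  \label{crude}
\end{equation}
For $\mu=0$ this is (\ref{ent}) with $\Lambda=\lambda_{0}S+\lambda_{1}\mathbf{1}$.
For $\mu\neq 0$ it implies (\ref{ent}) with
\begin{equation*}
\Lambda=\lambda_{0}S+\lambda_{1}\bigl[(1+t)\mathbf{1}
+(1+1/t)|\mu\rangle\langle\mu|\bigr],\qquad t=|\mu|/\sqrt{n}.
\end{equation*}
Thus, for all $n\geq 5$ and all $\mu$,
\begin{equation}
\begin{split}
\Tr\Lambda&\leq\lambda_{0}(1-|\mu|^{2})+\lambda_{1}(\sqrt{n}+|\mu|)^{2}\\
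&=g(n)+2\lambda_{1}\sqrt{n}\,|\mu|-(\lambda_{0}-\lambda_{1})|\mu|^{2}.
\end{split}
\label{tr1}
\end{equation}
For $\mu=0$ the right side is $g(n)$. For $n\geq 31$ lemma \ref{const} gives
$2\lambda_{1}\sqrt{n}<0.35$ and $(\lambda_{0}-\lambda_{1})/7>0.38$. Hence
$\Tr\Lambda<g(n)$ if $|\mu|\geq 1/7$.

\medskip\noindent\textit{Case 2. The mean satisfies $0<|\mu|<1/7$.}
Here the term linear in $|\mu|$ makes (\ref{tr1}) insufficient. We remove it by
using lemma \ref{mom}(b) with a quadratic majorant of $Y_{+}^{4}$ which depends on
the point $x$. Put
\begin{equation*}
r=r(x)=\bigl(1+|\mu|^{2}-2\re\langle\mu|x\rangle\bigr)^{1/2}.
\end{equation*}
Then $|y|\leq r$, $|r-1|<1/7$, and
\begin{equation}
\E(r^{2}-1)=-|\mu|^{2},\qquad
\E(r^{2}-1)^{2}=4\,\E(\re\langle\mu|x\rangle)^{2}-3|\mu|^{4}\leq 4|\mu|^{2}.
\label{rmom}
\end{equation}

\textit{The majorant.} Consider the polynomial
$p(\eta)=\eta^{2}-(n+1)r^{2}\eta+nr$. With $d=r-1$ and $\eta_{1}=1-3d/2$,
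\begin{equation*}
p(1)=-d\,\bigl(1+(n+1)r\bigr),\qquad
p(\eta_{1})=d\,\Bigl[\frac{nr(1+3d)}{2}-\eta_{1}\Bigl(\frac{7}{2}+d\Bigr)\Bigr].
\end{equation*}
The first term in the square bracket exceeds $7$ and the second is less than $5$.
So $p$ has a root $\eta=\eta(x)$ between $1$ and $\eta_{1}$. It is the smaller
root, hence it depends continuously on $x$. Since $r+1\geq 13/7$,
\begin{equation}
\frac{11}{14}\leq\eta\leq\frac{17}{14},\qquad
|\eta-1|\leq\frac{3}{2}|r-1|\leq\frac{21}{26}|r^{2}-1| .  \label{eta}
\end{equation}

Put $u=n/((n+1)\eta)$ and $v=\eta/(n+1)$. The equation $p(\eta)=0$ means that
$ur+v=r^{2}$. By convexity, $t^{2}\leq ut+v$ for $0\leq t\leq r$. As
$Y\leq|Z|\leq r$, it follows that $Y_{+}^{4}\leq(uY+v)^{2}$. The product $uv$ does
not depend on $x$, and $\E Y=0$. Therefore
\begin{equation*}
\E Y_{+}^{4}\leq\E(u^{2}Y^{2}+v^{2}).
\end{equation*}
Lemma \ref{mom}(b) and the inequality $\sqrt{t}\leq(1+t)/2$ now give
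\begin{equation}
\Ent|f|^{2}\leq\E(\omega Y^{2})+\beta,  \label{weighted}
\end{equation}
where
\begin{equation*}
\omega=\nu_{0}+\frac{n\nu_{1}}{2(n+1)\eta^{2}},\qquad
\beta=\frac{\nu_{1}}{2n}\Bigl(1+\frac{\E\eta^{2}}{n+1}\Bigr).
\end{equation*}
Neither the function $\omega$ nor the number $\beta$ depends on $a$ or $w$.

\textit{Passage to a quadratic form in $w$.} We claim that
$\E(\omega Y^{2})\leq\E(\omega|Z|^{2})$. Multiplying $f$ by a phase, we may assume
that $\alpha=\E f\geq 0$. Let $\delta=\E F-\alpha\geq 0$. Then
$|Z|^{2}=(Y+\delta)^{2}+2\alpha(F-\re f)$, so that
\begin{equation*}
|Z|^{2}-Y^{2}=2\delta Y+\bigl[\delta^{2}+2\alpha(F-\re f)\bigr].
\end{equation*}
The bracket is nonnegative and has the mean $\delta^{2}+2\alpha\delta=\Delta$.
Further, $\E Y=0$, $Y\geq-\E F$ and $\delta\,\E F\leq\Delta$. Denoting by
$\omega_{-},\omega_{+}$ the least and the greatest values of $\omega$, we obtain
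\begin{equation*}
\E\,\omega(|Z|^{2}-Y^{2})\geq\omega_{-}\Delta+2\delta\,\E(\omega-\omega_{-})Y
\geq\bigl[\omega_{-}-2(\omega_{+}-\omega_{-})\bigr]\Delta .
\end{equation*}
Since $(14/11)^{2}-(14/17)^{2}<1$, the bounds (\ref{eta}) give
$2(\omega_{+}-\omega_{-})\leq\nu_{1}\leq\nu_{0}\leq\omega_{-}$. This proves the
claim. Thus (\ref{weighted}) implies (\ref{ent}) with
\begin{equation*}
\Lambda=\E\bigl(\omega|y\rangle\langle y|\bigr)+\beta\mathbf{1}.
\end{equation*}

\textit{The trace.} Since $|y|\leq r$,
\begin{equation*}
\Tr\Lambda\leq\nu_{0}(1-|\mu|^{2})+\frac{\nu_{1}}{2}(1+\E\Theta),\qquad
\Theta=\frac{nr^{2}\eta^{-2}+\eta^{2}}{n+1}.
\end{equation*}
Substituting $nr/\eta=(n+1)r^{2}-\eta$ gives $\Theta=r^{4}+(r^{2}-\eta)^{2}/n$. By
(\ref{eta}), $|r^{2}-\eta|\leq\frac{47}{26}|r^{2}-1|$, and
$(47/26)^{2}/31<1/9$. Hence
\begin{equation*}
\Theta\leq 1+2(r^{2}-1)+\frac{10}{9}(r^{2}-1)^{2},
\end{equation*}
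and $\E\Theta\leq 1+\frac{22}{9}|\mu|^{2}$ by (\ref{rmom}). Finally,
\begin{equation*}
\Tr\Lambda\leq g(n)-\Bigl(\nu_{0}-\frac{11}{9}\nu_{1}\Bigr)|\mu|^{2}<g(n),
\end{equation*}
because $\nu_{0}\geq\frac{5}{4}\nu_{1}$.

\medskip\noindent\textit{The case of equality.}
Let $J(P,\pi)=g(n)$. By the above, $\mu=0$, and we may take
$\Lambda=\lambda_{0}S+\lambda_{1}\mathbf{1}$. Consider a point $(a,w)\in\Omega$ at
which (\ref{ent}) is an equality; $\pi$-almost all points are such. Put
$\sigma=\langle w|S|w\rangle\in[0,1]$. The value $a=\infty$ is impossible, since
there the left side is at most $2\sigma<\lambda_{0}\sigma+\lambda_{1}$.

For finite $a$, equality in (\ref{crude}) forces $\Delta=0$, that is,
$\E|f|=a=\E f$. So $f\geq 0$ almost surely, and $Y=\langle w|x\rangle$. By lemma
\ref{mom}(a) with $M=1$, the function $\langle w|x\rangle$ equals $1$ with
probability $1/(n+1)$ and equals $-1/n$ otherwise. Moreover $a+1=n(a-1/n)$, so
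$a=a_{\ast}$. In the unit ball, $\langle w|x\rangle=1$ only for $x=w$. Thus $w$ is
an atom of $P$ of mass $1/(n+1)$.

As $\pi$ is a frame, there are $n$ linearly independent such vectors
$x_{1},\dots,x_{n}$. Their pairwise inner products are $-1/n$. The remaining mass
$1/(n+1)$ sits at the only solution of the equations
$\langle x_{j}|x\rangle=-1/n$, $j=1,\dots,n$, which is $x_{0}=-\sum_{j=1}^{n}x_{j}$.
So $P$ is uniform on a simplex, and $\pi$ is carried by the points
$(a_{\ast},x_{j})$. Their masses satisfy $\pi_{j}+(n-\pi_{j})/n^{2}=1$, whence
$\pi_{j}=n/(n+1)$. For this $P$ we have $S=\mathbf{1}/n$ and
$\Lambda=n^{-1}g(n)\mathbf{1}$, and the same argument gives the last assertion of
the theorem. \qed

\subsection{The case of theorem \protect\ref{th3}(ii)}

\label{sec:rem}

Denote by $C_{\ast}(\varepsilon)$ the main term in (\ref{exact}). The coherent
states of a simplex have the inner products $\xi=e^{-(n+1)\varepsilon/n}$, so they
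are the edges of a pyramid. By theorem \ref{th2} and (\ref{xi}), for small
$\varepsilon$ their accessible information, maximized over the probabilities, is
$C_{\ast}(\varepsilon)$. In particular
$C(\X,\varepsilon)\geq C_{\ast}(\varepsilon)$.

Since $\X$ is finite, $C(\X,\varepsilon)$ is attained on some distribution
$P_{\varepsilon}$ and some rank-one observable. Let $\pi_{\varepsilon}$ be the
frame of this observable. The optimality condition for the input of a classical
channel \cite[Theorem 4.5.1]{gal} says that, whenever $P_{\varepsilon}(x)>0$,
\begin{equation}
C(\X,\varepsilon)=\sum_{k}\varphi\bigl(|\langle m_{k}|\Psi_{x}\rangle|^{2},q_{k}
\bigr),  \label{kkt}
\end{equation}
where $q_{k}$ is the total probability of the outcome $k$.

We claim that there is $c>0$ with the following property: for every small
$\varepsilon$ there is a simplex $T\subset\X$ such that
$P_{\varepsilon}(x)\leq e^{-2c/\varepsilon}$ for all $x\notin T$. This will finish
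the proof. Indeed, let $p=P_{\varepsilon}(\X\setminus T)$. Revealing to the
receiver whether $x\in T$, we get
\begin{equation*}
C(\X,\varepsilon)\leq h_{2}(p)+(1-p)C_{\ast}(\varepsilon)+p\ln|\X|
\leq C_{\ast}(\varepsilon)+O(e^{-c/\varepsilon}).
\end{equation*}

Suppose that the claim is false, and take a sequence of its violations with
$c\rightarrow 0$, $\varepsilon\rightarrow 0$. Along a subsequence
$(P_{\varepsilon},\pi_{\varepsilon})$ converges. By (\ref{expan}) and part (i),
$J=g(n)$ at the limit. So by theorem \ref{th1} the limit is the simplex pair
$(P_{\ast},\pi_{\ast})$ of some $T=\{x_{0},\dots,x_{n}\}\subset\X$. Along a further
subsequence there is a fixed $x\in\X\setminus T$ with
\begin{equation}
P_{\varepsilon}(x)>0,\qquad\varepsilon\ln P_{\varepsilon}(x)\rightarrow 0 .
\label{bad}
\end{equation}
We estimate the sum (\ref{kkt}) at this point. Fix $0<\theta<1/(2\sqrt{n})$. In the
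notation of (\ref{split}), call the outcome $k$ \textit{regular} if
$\|h_{k}\|<\theta\sqrt{\varepsilon}\,|w_{k}|$.

\textit{Irregular outcomes.} By (\ref{hk}), for these outcomes
$\sum|w_{k}|^{2}=O(\varepsilon)$, and the squared oscillations of their amplitudes
over $\X$ have the sum $O(\varepsilon^{2})$. The constants now depend on $\theta$.
With an absolute constant $K$,
\begin{equation*}
\varphi(s,t)\leq K(\sqrt{s}-\sqrt{t})^{2}\bigl(1+\max\{0,\ln(s/t)\}\bigr),
\end{equation*}
as one sees by letting $s/t$ tend to $0$, $1$ and $\infty$. In each term of
(\ref{kkt}), $|\sqrt{s}-\sqrt{t}|$ does not exceed the oscillation of the amplitude,
and $s/t\leq 1/P_{\varepsilon}(x)$. Therefore the irregular outcomes contribute
$O\bigl(\varepsilon^{2}(1-\ln P_{\varepsilon}(x))\bigr)$, which is $o(\varepsilon)$
by (\ref{bad}).

\textit{Regular outcomes.} By homogeneity, the term of a regular outcome is
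\begin{equation*}
\varepsilon|w_{k}|^{2}\,\varphi\bigl(|a+z(x)|^{2},
\E_{P_{\varepsilon}}|a+z|^{2}\bigr),\qquad z=\langle w|\cdot\rangle+h,
\end{equation*}
where $(a,w)$ is the corresponding point of $\Omega$ and $\|h\|\leq\theta$. Under
$P_{\ast}$ the function $\langle w|\cdot\rangle$ has variance $1/n$. So the second
argument of $\varphi$ stays away from zero for distributions near $P_{\ast}$.
Together with (\ref{infty}), this shows that the factor $\varphi$ is uniformly
continuous in $(P,a,w,h)$, where $P$ ranges over a closed neighborhood of
$P_{\ast}$, $(a,w)\in\Omega$, and $h$ is a function on $\X$ with $\|h\|\leq\theta$.
Divide (\ref{kkt}) by $\varepsilon$, let $\varepsilon\rightarrow 0$ and then
$\theta\rightarrow 0$. We obtain
\begin{equation*}
g(n)=\frac{n}{n+1}\sum_{j=0}^{n}\varphi\bigl(|a_{\ast}+\langle x_{j}|x\rangle|^{2},
q\bigr),\qquad q=a_{\ast}^{2}+\frac{1}{n}.
\end{equation*}

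Now we exchange the roles of the signal and the outcome, using
$|a_{\ast}+\langle x_{j}|x\rangle|=|a_{\ast}+\langle x|x_{j}\rangle|$. By
(\ref{simp}), the mean over $j$ of the first argument of $\varphi$ is
$q'=a_{\ast}^{2}+|x|^{2}/n\leq q$. Hence $\varphi(q',q)\leq q-q'$, and by
(\ref{ident}) and theorem \ref{th1}
\begin{equation*}
g(n)=n\Ent_{P_{\ast}}|a_{\ast}+\langle x|\cdot\rangle|^{2}+n\varphi(q',q)
\leq g(n)|x|^{2}+1-|x|^{2}.
\end{equation*}
This is impossible if $|x|<1$. If $|x|=1$, the last inequality is strict by theorem
\ref{th1}, since $x$ is not a vertex of $T$. This contradiction proves the claim.
\qed

\begin{Rem}
If $\X$ has more than $n+1$ points, the remainder in (\ref{exact}) is positive.
Indeed, distinct coherent states are linearly independent. Complete the optimal
observable of the pyramid by the projection onto the orthogonal complement of its
edges. One more signal, sent with a small probability $p$, then gains information
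of order $p\ln(1/p)$ and loses only $O(p)$.
\end{Rem}

\end{document}
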